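# Tight and Unconditional Safety Guarantees for Plackett–Luce Ranking: Exposure Controls Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe counterfactual learning to rank (CLTR) keeps the exposure of each document close to its exposure under a production policy. However, users respond to whole rankings, and two policies with identical exposure can display almost disjoint sets of rankings. Existing exposure-based guarantees therefore cover only utilities that are linear in exposure.

We show that this restriction is unnecessary for Plackett–Luce (PL) policies, the class on which safe CLTR is run. Our contributions are three-fold. First, we prove that the total variation distance between two PL top-$K$ policies is at most $150\sum_{k\le K}(w_k-w_{k+1})^{-1}$ times the amount of exposure moved, where $w$ are the position weights. The bound does not depend on the scores or the number of documents, covers every bounded utility, and is optimal up to the absolute constant for every $w$. Second, for convex position weights and small clipping widths, we determine the worst-case loss of proximal ranking policy optimization (PRPO) up to a constant factor. Third, we show that a PL policy which keeps a fraction $\epsilon_-$ of each document's exposure at every cutoff keeps a fraction $1-e^{-\epsilon_-}$ of the utility of every user with diminishing returns. No policy class can guarantee more for all $K$.

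## 1 Introduction

CLTR optimizes rankings from logged clicks [12, 16]. Its estimates are noisy and depend on a model of user behavior, so the learned policy may be worse than the one it replaces.

**Safe counterfactual learning to rank.** In contextual bandits, this risk is limited by keeping the new distribution over actions close to the logged one [19, 21]. For rankings, the action space is too large for this to work well. Gupta, Oosterhuis and de Rijke therefore proposed to control *exposure*, a single number per document, either with a divergence penalty [9, 10] or by clipping exposure ratios, as in PRPO [10]. Their aim with PRPO is *unconditional* safety: a limit on the loss that holds however users behave.

**Limitations of current guarantees.** This aim has not been met, for two reasons. Firstly, the safety theorem for PRPO [10, Theorem 5.1] is proved by setting the clipping width to zero. It gives no bound for a width at which anything is learned.

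Secondly, the guarantees measure utility as a linear function of exposure, which is itself an assumption about users. Without it, exposure can say very little. Take $K^2$ documents, divided equally over $K$ topics. One policy displays $K$ uniformly random documents. Another picks a random topic and displays its documents in random order. Every document has the same probability of appearing at every position under both. Yet the first covers at least $(1-1/e)K$ topics on average, and the second covers one.

**Main contributions.** The second policy above is not a PL policy. Our main result is that no such example exists within the PL class: the $n$ exposures of a PL policy determine its distribution over roughly $n^K$ rankings, with a Lipschitz constant that we identify up to an absolute factor. The constant stays bounded when the number of documents grows and when the policies become deterministic. Thus, for PL policies, controlling exposure gives the same kind of protection as controlling the full action distribution.

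Our second contribution applies this result to PRPO and gives matching upper and lower bounds on its loss. Our third is a multiplicative guarantee for cascade and diversity-seeking users. It does not depend on $K$ and allows any production policy.

## 2 Related Work

**Safe policy learning from user interactions.** Gupta et al. [9] bound the utility of a ranking policy through a Rényi divergence between exposure distributions, assuming position bias. In [10], they extend the bound to trust bias and introduce PRPO, which adapts the clipping of PPO [18]. Kiyohara et al. [14] evaluate ranking policies under diverse user behavior, using importance weights over groups of positions. These works do not bound the distance between ranking distributions in terms of exposure.

**Stability of sampling schemes.** Close PL scores are known to give close exposures [8, 20]. We need to start from exposures, and close exposures do not imply close scores.

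The closest results concern unordered sets. Naor et al. [15] sample $k$-subsets whose distribution is $O(\log k)$-Lipschitz in the inclusion probabilities. Anari, Haqi and Ma [2], completed by Cesari and Colomboni [7], obtain a constant for maximum-entropy subsets. Like theirs, our proof uses that the Jacobian of the marginals is a graph Laplacian. Our setting differs in two ways: the output is ordered although only one number per document is controlled, and PL inclusions can be positively correlated [1]. We also use the convex potential of perturbed optimizers [5] and a cut argument from electrical routing [13]. The main new ingredient is Lemma A.4.

**Correlation gaps.** Independent sampling retains a $1-1/e$ fraction of the submodular value of any distribution with the same marginals [6], and so does negatively dependent sampling [17]. Positive correlations place PL outside this theory. Ben-Hamou, Peres and Salez [4] compare PL with sampling with replacement, for sums whose values are ordered like the weights. To our knowledge, the submodular guarantee for PL is new.

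## 3 Background

### 3.1 Rankings and exposure

We fix a query with a set $D$ of $n>K$ documents. Our bounds hold per query and can be averaged over queries. A policy $\pi$ is a distribution over lists $y=(y_1,\dots,y_K)$ of distinct documents. We write $S_k=\{y_1,\dots,y_k\}$ and $p_k(d)=\Pr_\pi(d\in S_k)$.

Position weights $w_1>\dots>w_K>w_{K+1}=0$ have gaps $g_k=w_k-w_{k+1}$, partial sums $W_k=w_1+\dots+w_k$ and total $Z=W_K$. The *exposure* of $d$ is the expected weight of its position:
$$\omega(d)=\sum_{k\le K}g_k\,p_k(d).$$
For the production policy $\pi_0$, we write $\omega_0$ and $p^0_k$. The *exposure shift* and the *resistance* of the first $m$ positions are
$$\Delta=\frac12\sum_d|\omega(d)-\omega_0(d)|,\qquad R_m=\sum_{k\le m}\frac1{g_k}.$$
Finally, $\mathrm{TV}_m(\pi,\pi_0)$ is the total variation distance between the two distributions of $(y_1,\dots,y_m)$.

### 3.2 User behavior

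We assume no click model. A user, or a population of users, is any function $u$ from lists to $[0,1]$, and the utility of a policy is $U(\pi)=\mathbb E_{y\sim\pi}[u(y)]$. The weights $w$ are a design choice and need not describe actual attention.

### 3.3 Plackett–Luce policies

Given scores $\theta\in\mathbb R^D$, let $x_d=e^{\theta_d}$ and $x(A)=\sum_{d\in A}x_d$. The PL policy fills position $k$ from the conditional distribution
$$\mu_k(d)=\mathbb 1[d\notin S_{k-1}]\,\frac{x_d}{x(D\setminus S_{k-1})}.$$
Equivalently, documents *arrive* at independent exponential times $T_d$ with rates $x_d$, and are ranked in order of arrival. We also count limits of these policies as PL policies. In particular, every deterministic ranking is one.

### 3.4 Safety in counterfactual learning to rank

The regularized methods [9, 10] penalize $d_2=Z^{-1}\sum_d\omega(d)^2/\omega_0(d)$. PRPO takes rewards $r(d)$ estimated from clicks and thresholds $0\le\epsilon_-\le1\le\epsilon_+$, and maximizes
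$$\sum_{d:\,r(d)\ge0}r(d)\min\Big\{\frac{\omega(d)}{\omega_0(d)},\epsilon_+\Big\}+\sum_{d:\,r(d)<0}r(d)\max\Big\{\frac{\omega(d)}{\omega_0(d)},\epsilon_-\Big\}.\tag{1}$$
We call $\epsilon=\max\{\epsilon_+-1,\,1-\epsilon_-\}$ the *clipping width*. Since clicks may be adversarial, we allow any real rewards.

## 4 Extending Safety to Arbitrary Users

**Theorem 4.1.** *Let $\pi$ and $\pi_0$ be PL policies. For every $m\le K$,*
$$\mathrm{TV}_m(\pi,\pi_0)\le C_m\,\Delta,\qquad C_m=\min\Big\{150\,R_m,\ \frac{4m}{\min_{k\le m}g_k}\Big\}.$$
*Hence $|U(\pi)-U(\pi_0)|\le C_K\Delta$ for every user. If $u$ depends only on the first $m$ positions, $C_K$ can be replaced by $C_m$.*

*Proof.* See Appendix A.1. ∎

The idea is as follows. We move from $\pi_0$ to $\pi$ along a straight line in exposure space. Exposure then flows between documents like an electrical current, with the rates of change of the scores as potentials. A swap of positions $k$ and $k+1$ carries $g_k$ units, and at most $\Delta$ units cross any level of the potential.

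The difficulty is that there are up to $n-1$ such levels, so the current could cause many swaps on a long route. We show that for each position, two cuts account for a constant fraction of the change in the policy, whatever the scores are.

The resistance is the right quantity for every choice of weights.

**Theorem 4.2.** *For every $w$, $n>K$ and $m\le K$, there are a deterministic policy $\pi$ and a sequence of PL production policies along which $\mathrm{TV}_m(\pi,\pi_0)/\Delta\to R_m$. No other policy, PL or not, has the same exposure as $\pi$.*

*Proof.* See Appendix A.2. ∎

By the last statement, no other way of turning target exposures into rankings can achieve a constant below $R_m$.

**Consequences for existing methods.** The Cauchy–Schwarz inequality gives $\Delta\le\frac Z2\sqrt{d_2-1}$. Therefore, for every user,
$$U(\pi)\ge U(\pi_0)-\tfrac12C_KZ\sqrt{d_2-1}.$$
The divergence of [9, 10] thus limits the loss even when the click model used to derive it is wrong.

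The production scores need not be known either. Suppose that $\omega_0$ is estimated by averaging $N$ independent logged rankings, as in [10]. The estimate for $d$ has variance at most $w_1\omega_0(d)/N$. The PL policy with the estimated exposure, which exists by Lemma A.2, is then within expected total variation distance $\frac12C_K\sqrt{nw_1Z/N}$ of $\pi_0$.

**Conditions for safety.** Theorem 4.1 places conditions only on the two policies, which the practitioner controls. The scores may come from any model and any training data, and the query need not occur in the logs. The example in Section 1 shows that the PL condition cannot be dropped for either policy, since the uniform policy is PL.

## 5 The Worst-Case Loss of PRPO

PRPO does not constrain exposure, and its maximizers can leave the clipping range. Moreover, its objective can be flat. With two documents, $K=1$, a uniform $\pi_0$, $\epsilon\le 1$ and $r=(1,-1)$, always displaying the first document is one of the maximizers. A guarantee thus needs a tie-breaking rule, and we let PRPO move no further than it has a reason to.

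**Theorem 5.1.** *Let $\pi_0$ be a PL policy with finite scores. Let $\pi^*$ maximize Eq. 1 over all PL policies, with ties broken by the smallest exposure shift.*

*(i) For all rewards and every user, $|U(\pi^*)-U(\pi_0)|\le C_KZ\epsilon\le150\,R_KZ\epsilon$.*

*(ii) Let $\epsilon_\pm=1\pm\epsilon$. As $\epsilon\to0$, there are production policies, rewards and a user with*
$$U(\pi_0)-U(\pi^*)\ge(1-o(1))\,\epsilon\sum_{k\le K}\frac{W_k}{g_k}.$$
*If the weights are convex, meaning $g_1\ge\dots\ge g_{K-1}$, this sum is at least $R_KZ/2$.*

*Proof.* See Appendix A.3. ∎

Convex weights include those of DCG, reciprocal rank and rank-biased precision. For all of them, the worst-case loss at small clipping widths is $\Theta(R_KZ\epsilon)$.

## 6 Safety for Users with Diminishing Returns

The user in our lower bounds reacts to a single adjacent swap. Most user models in information retrieval are more regular. We say that a user has *diminishing returns* if
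$$u(y)=\sum_{k\le K}f_k(S_k),$$
where each $f_k$ is nonnegative, monotone and submodular [3]. This covers position-based metrics, the success probability of cascade users with any patience, expected reciprocal rank, topic coverage, and all mixtures of these.

**Theorem 6.1.** *Let $\pi_0$ be any policy and $0<\epsilon_-\le1$. Let $\pi$ be a PL policy with $p_k(d)\ge\epsilon_-\,p_k^0(d)$ for all $d$ and $k$. Then, for every user with diminishing returns,*
$$U(\pi)\ge(1-e^{-\epsilon_-})\,U(\pi_0).$$
*No rule that turns prescribed probabilities $p_k(d)$ into a policy guarantees a larger constant for all $K$ and $n$.*

*Proof.* See Appendix A.4. ∎

For $\epsilon_-=1$, a PL policy is within a factor $1-1/e$ of every policy with the same position probabilities, for all such users at once. The non-PL policy in Section 1 loses a factor of order $K$. Note that the lower threshold must be enforced as a constraint here, which clipping alone does not do.

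## 7 Discussion

**Size of the guarantees.** The table lists the worst-case loss over all users, for small shifts and widths. The last row uses the trust-bias weights from the experiments in [10].

| Weights | Loss per unit of $\Delta$ | PRPO loss per unit of $\epsilon$ |
|---|---|---|
| $w_k=K+1-k$ | between $K$ and $4K$ | $\Theta(K^3)$ |
| DCG | $\Theta(K^2\log^2K)$ | $\Theta(K^3\log K)$ |
| $(1,.79,.70,.65,.60)$ | between 57 and 400 | between 143 and 1496 |

Unconditional safety is therefore attainable, but it requires narrow clipping. At $\epsilon=0.15$, the width illustrated in [10], Theorem 5.1(i) is vacuous for the last row. In contrast, enforcing $\epsilon_-=1/1.15$ at every cutoff preserves 58% of the utility of every user with diminishing returns, for every $K$.

**Limitations.** The factor 150 is not optimized. It can be replaced by 1 when $K=1$, and we do not know whether this holds in general. Theorem 5.1 concerns exact optimization with a free score for each query–document pair. For a shared scoring model, the exposure shift must be measured or constrained, after which Theorem 4.1 applies.

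## 8 Conclusion

We have shown that, among PL policies, exposure controls the entire distribution over rankings, at a rate given by the resistance of the position weights. This gives exposure-based CLTR a quantitative safety guarantee that assumes nothing about clicks or the form of the utility. It also determines the order of the worst-case loss of PRPO. For users with diminishing returns, PL policies give the best possible multiplicative guarantee that is uniform in $K$. Future work could determine the exact constant in Theorem 4.1 and study other distributions of score noise.

## A Appendix: Safety Proofs

The inequalities in Theorem 4.1 and Lemma A.5 are preserved under limits, so we prove them for finite scores. The letters $d$ and $i$ denote documents. Let $N(t)$ be the number of arrivals by time $t$, and let $N_{-d}(t)$ and $N_{-di}(t)$ be the counts that omit the indicated documents. Unless stated otherwise, $1\le k\le K$.

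**Lemma A.1.** *For $d\ne i$, define*
$$c_k(d,i)=x_dx_i\int_0^\infty t\,e^{-(x_d+x_i)t}\Pr(N_{-di}(t)=k-1)\,dt.$$
*This is positive and symmetric. The derivative of $p_k(d)$ in a direction $h$ of the scores is $\sum_{i\ne d}c_k(d,i)(h_d-h_i)$. Moreover, $c_k(d,i)\ge\mathbb E[\mu_k(d)\mu_k(i)]$.*

*Proof.* We have $1-p_k(d)=\int_0^\infty x_de^{-x_dt}\Pr(N_{-d}(t)\ge k)\,dt$, where
$$\Pr(N_{-d}(t)\ge k)=\Pr(N_{-di}(t)\ge k)+(1-e^{-x_it})\Pr(N_{-di}(t)=k-1).$$
Differentiating gives $\partial p_k(d)/\partial\theta_i=-c_k(d,i)$. Adding a constant to all scores changes nothing, which determines the derivative in $\theta_d$.

Let $T_{(k)}$ be the $k$-th arrival time, with $T_{(0)}=0$. Then
$$c_k(d,i)=x_dx_i\,\mathbb E\Big[\mathbb 1[d,i\notin S_{k-1}]\int_{T_{(k-1)}}^{T_{(k)}}t\,dt\Big].$$
The integral is at least $(T_{(k)}-T_{(k-1)})^2/2$, whose mean given $S_{k-1}$ is $x(D\setminus S_{k-1})^{-2}$. ∎

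**Lemma A.2.** *The map $\theta\mapsto\omega$ is a diffeomorphism from $\Theta=\{\theta:\sum_d\theta_d=0\}$ onto an open subset of the hyperplane $\sum_d\omega(d)=Z$. Its image contains the exposure of every policy that gives all lists positive probability. Consequently, the exposure of any policy is that of a PL policy, possibly a limiting one.*

*Proof.* Let $G_d=-\ln(x_dT_d)$, whose distribution does not depend on $\theta$, and put
$$\Psi(\theta)=\mathbb E\max_y\sum_kw_k(\theta_{y_k}+G_{y_k}).$$
The maximizer is almost surely the PL list, so $\nabla\Psi=\omega$. By Lemma A.1, the Hessian is the Laplacian of a complete graph with positive weights $\sum_kg_kc_k(d,i)$. It is positive definite on $\Theta$. Hence the map is injective and a local diffeomorphism.

Let $v$ be the exposure of a policy with full support. For nonzero $\theta\in\Theta$, the value $\sum_kw_k\theta_{y_k}$ is not the same for all lists, so its maximum exceeds its average $\langle v,\theta\rangle$. By compactness and homogeneity, the excess is at least a positive constant times $\|\theta\|$. Thus $\Psi(\theta)-\langle v,\theta\rangle$ is coercive on $\Theta$. At its minimizer, $\omega-v$ is a constant vector with sum zero, so $\omega=v$. The last claim follows by taking limits. ∎

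For the next two lemmas, fix $k$ and define
$$F(t)=\Pr(N(t)\ge k),\qquad \sigma_i(t)=\frac{\partial\ln F(t)}{\partial\theta_i}.$$
Since $F$ depends only on the products $x_it$, we have $\sum_i\sigma_i(t)=tF'(t)/F(t)$. We write $\mathcal E_j$ for the $j$-th elementary symmetric polynomial, with $\mathcal E_{-1}=0$.

**Lemma A.3.** *The function $\sigma_i(t)$ is nonincreasing in $t$. It does not decrease when a document $d\ne i$ is removed from $D$.*

*Proof.* Let $\xi_d=(e^{x_dt}-1)/t$, which increases with $t$. The probability that exactly the set $V$ has arrived by time $t$ is proportional to $\prod_{d\in V}t\xi_d$. Conditioning on whether $i$ has arrived, as in Lemma A.1, gives
$$\frac{x_i}{\sigma_i(t)}=\xi_i+e^{x_it}\sum_{j\ge k}t^{j-k}\,\frac{\mathcal E_j(\xi_{-i})}{\mathcal E_{k-1}(\xi_{-i})}.$$
The derivative of the $j$-th ratio in $\xi_d$ has the sign of $\mathcal E_{j-1}\mathcal E_{k-1}-\mathcal E_j\mathcal E_{k-2}$, evaluated at $\xi_{-di}$. This is nonnegative, because $(\mathcal E_j)_j$ is log-concave by Newton's inequalities. So the right-hand side increases with $t$. Removing $d$ amounts to setting $\xi_d=0$, which cannot increase it. ∎

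The following lemma is the core of the argument. It gives a single measure to which every document is strongly connected, as in a Doeblin condition for Markov chains.

**Lemma A.4.** *Let $b_k(d)=\mathbb E[\mu_k(d)(1-\mu_k(d))]$. There is a nonnegative measure $\nu$ on $D$, of total mass at least $2/75$, such that*
$$c_k(d,i)\ge b_k(d)\,\nu(i)\qquad\text{for all }d\ne i.$$

*Proof.* Multiplying all rates by a constant changes neither $c_k$ nor $b_k$, so we may assume that $F(1)=3/4$. Define
$$\nu(i)=\frac16\int_0^\infty e^{-t}\sigma_i(1+t)\,dt.$$

*Step 1: the total mass.* View each $T_d$ as the first point of a Poisson process. If fewer than $k$ documents have a point in $[0,2]$, the same holds in both $[0,1]$ and $(1,2]$. These two events are independent, so $F(2)\ge15/16$. Therefore,
$$\nu(D)\ge\frac16\int_1^2te^{1-t}\frac{F'(t)}{F(t)}\,dt\ge\frac16\cdot\frac2e\ln\frac54>\frac2{75}.$$

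*Step 2: an upper bound on $b_k(d)$.* For any set $V$ of $k-1$ documents, $k$ arrivals require an arrival outside $V$. Hence $3/4\le1-e^{-x(D\setminus V)}$, and so $x(D\setminus V)>1$. It follows that $\mu_k(d)\le\min\{1,x_d\}$. Since $\mathbb E[\mathbb 1[d\notin S_{k-1}](1-\mu_k(d))]=1-p_k(d)$, we get
$$b_k(d)\le\min\{1,x_d\}\,(1-p_k(d)).\tag{2}$$

*Step 3: a growth bound.* Fix $d$ and let $H(t)=\Pr(N_{-d}(t)\ge k)$. We claim that
$$\mathbb E\,H(1+T_d)\le6H(1).\tag{3}$$
This is immediate if $H(1)\ge1/6$, so assume $H(1)<1/6$. Let $P_j=\Pr(N_{-d}(1)=j)$. From $3/4=H(1)+(1-e^{-x_d})P_{k-1}$, we obtain
$$P_{k-1}>\tfrac7{12},\qquad x_d>\ln\tfrac{12}5>\tfrac78,\qquad P_{k-2}\le\tfrac14,\qquad P_k<\tfrac16.$$

Let $B$ be the set of documents other than $d$ that arrive by time 1. Then
$$\sum_{|V|=k-1}\Pr(B=V)^2\ge P_{k-1}^2-2P_{k-2}P_k.$$
To see this, expand $\mathcal E_{k-1}^2-2\mathcal E_{k-2}\mathcal E_k$. A monomial in which exactly $2j$ variables have exponent one has coefficient $\binom{2j}j-2\binom{2j}{j+1}$. This equals 1 for $j=0$ and is at most 0 for $j\ge1$.

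Dividing by $P_{k-1}$ shows that some set $V$ of size $k-1$ has
$$\Pr(B=V)\ge P_{k-1}-\frac{2P_{k-2}P_k}{P_{k-1}}\ge\frac7{12}-\frac17>\frac25.$$
Let $\lambda=x(D\setminus(V\cup\{d\}))$. On the one hand,
$$H(1)\ge\Pr(B\supsetneq V)=\Pr(B=V)(e^\lambda-1)\ge\tfrac25\lambda.$$
On the other hand, $H(t)\le1-e^{-\lambda t}\le\lambda t$ for all $t$. Thus $\mathbb E\,H(1+T_d)\le\lambda(1+1/x_d)\le\frac52\cdot\frac{15}7H(1)$, which proves Eq. 3.

*Step 4: a lower bound on $c_k(d,i)$.* Put $Q=\mathbb E[H(T_d)\mathbb 1[T_d\le1]]+e^{-x_d}H(1)$. By memorylessness and Eq. 3,
$$1-p_k(d)=\mathbb E\,H(T_d)\le6Q.\tag{4}$$
The proof of Lemma A.1 shows that $c_k(d,i)=\mathbb E[(\partial H/\partial\theta_i)(T_d)]$, and Lemma A.3 gives $\partial\ln H/\partial\theta_i\ge\sigma_i$. Since $H$ increases and $\sigma_i$ does not,
$$\begin{aligned}c_k(d,i)&\ge\mathbb E[H(T_d)\sigma_i(T_d)]\\&\ge\mathbb E[H(T_d)\mathbb 1[T_d\le1]]\,\sigma_i(1)+e^{-x_d}H(1)\,\mathbb E\,\sigma_i(1+T_d)\\&\ge Q\;\mathbb E\,\sigma_i(1+T_d).\end{aligned}$$
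Finally, $\mathbb E\,\sigma_i(1+T_d)\ge6\min\{1,x_d\}\,\nu(i)$. For $x_d\ge1$, this holds because $T_d$ is stochastically smaller than a unit exponential. For $x_d<1$, it holds because $x_de^{-x_dt}\ge x_de^{-t}$. Combining this with Eq. 2 and Eq. 4 completes the proof. ∎

### A.1 Proof of Theorem 4.1

Mixtures of $\pi_0$ and $\pi$ have full support. By Lemma A.2, there is thus a smooth path of scores $\theta(\tau)$, $\tau\in[0,1]$, from $\pi_0$ to $\pi$, with exposure $(1-\tau)\omega_0+\tau\omega$. Fix $\tau$ and let $h=\theta'(\tau)$. All quantities below refer to the policy $\pi_\tau$ at this point.

*Cuts.* Call $A$ a *cut* if it has the form $\{d:h_d>s\}$ or $\{d:h_d\ge s\}$. Define
$$\Phi_k(A)=\sum_{d\in A,\ i\notin A}c_k(d,i)(h_d-h_i),$$
in which every term is nonnegative. When we sum the derivative in Lemma A.1 over $d\in A$, the terms inside $A$ cancel. This gives
$$\sum_{k\le K}g_k\Phi_k(A)=\sum_{d\in A}(\omega(d)-\omega_0(d))\le\Delta.\tag{5}$$

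*The speed of the path.* For a distribution $\mu$ on $D$, let $\bar h_\mu=\sum_d\mu(d)h_d$ and $M(\mu)=\frac12\sum_d\mu(d)|h_d-\bar h_\mu|$. The derivative of $\ln\pi_\tau(y_1,\dots,y_m)$ is $\sum_{k\le m}(h_{y_k}-\bar h_{\mu_k})$. Hence
$$\frac12\sum_{y_1,\dots,y_m}\Big|\frac{d}{d\tau}\pi_\tau(y_1,\dots,y_m)\Big|\le\sum_{k\le m}\mathbb E\,M(\mu_k).\tag{6}$$
We bound the right-hand side in two ways. Integrating over $\tau$ then proves the bound on $\mathrm{TV}_m$, and the bounds on utility follow because $0\le u\le1$.

*The first bound.* As a function of $h$, $M(\mu)$ is a seminorm that vanishes on constants. On the indicator of $d$, it equals $\mu(d)(1-\mu(d))$. So for every $s$,
$$\mathbb E\,M(\mu_k)\le\sum_db_k(d)\,|h_d-s|.$$
Let $s$ be a median of $h$ under the measure $\nu$ of Lemma A.4. Both $\{h\le s\}$ and $\{h\ge s\}$ have mass at least $1/75$. By Lemma A.4 and the symmetry of $c_k$,
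$$\Phi_k(\{h>s\})\ge\frac1{75}\sum_{h_d>s}b_k(d)(h_d-s),\qquad\Phi_k(\{h\ge s\})\ge\frac1{75}\sum_{h_d<s}b_k(d)(s-h_d).$$
By Eq. 5, each left-hand side is at most $\Delta/g_k$. Thus $\mathbb E\,M(\mu_k)\le150\Delta/g_k$, and Eq. 6 is at most $150R_m\Delta$.

*The second bound.* Mark the values of $h$ at the $m-1$ documents with the largest rates. Also mark an $x$-weighted median of $h$ over the other documents, whose total rate we call $\Lambda$. These marks define a family $\mathcal A$ of at most $2m$ cuts.

The documents whose values lie in an open interval without marks have total rate at most $\Lambda/2$. For $k\le m$, we always have $x(D\setminus S_{k-1})\ge\Lambda$. So such an interval has probability at most $1/2$ under every realization $\mu$ of $\mu_k$.

For a cut $A$, define
$$\psi_\mu(A)=\sum_{d\in A,\,i\notin A}\mu(d)\mu(i)(h_d-h_i)=\sum_{d\in A}\mu(d)(h_d-\bar h_\mu)=\sum_{i\notin A}\mu(i)(\bar h_\mu-h_i)\ge0.$$
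If $\bar h_\mu$ is marked, then $\psi_\mu(\{h>\bar h_\mu\})=M(\mu)$. Otherwise, let $s_-<\bar h_\mu<s_+$ be the neighboring marks, taking a missing mark to be infinite. Both $(h-\bar h_\mu)_+$ and $(\bar h_\mu-h)_+$ have mean $M(\mu)$, so Chebyshev's association inequality gives
$$\psi_\mu(\{h\ge s_+\})\ge M(\mu)\,\mu(h\ge s_+),\qquad\psi_\mu(\{h>s_-\})\ge M(\mu)\,\mu(h\le s_-).$$
The two probabilities sum to at least $1/2$. In either case, $M(\mu)\le2\sum_{A\in\mathcal A}\psi_\mu(A)$. Lemma A.1 gives $\mathbb E\,\psi_{\mu_k}(A)\le\Phi_k(A)$. By Eq. 5, the right-hand side of Eq. 6 is therefore at most
$$2\sum_{A\in\mathcal A}\sum_{k\le m}\Phi_k(A)\le\frac{4m\,\Delta}{\min_{k\le m}g_k}.\qquad∎$$

### A.2 Proof of Theorem 4.2

Let $D=\{1,\dots,n\}$ and let $\pi$ always display $y^\circ=(1,\dots,K)$. Given positive numbers $a_1,\dots,a_K$ and a small $\eta>0$, define $\pi_0$ by
$$x_1=1,\qquad x_{k+1}=\eta a_kx_k\ \ (k\le K),\qquad x_d=\eta x_{K+1}\ \ (d>K+1).$$
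For each $k\le K$, the list obtained from $y^\circ$ by exchanging documents $k$ and $k+1$ has probability $\eta a_k+O(\eta^2)$. All other lists except $y^\circ$ have probability $O(\eta^2)$. Hence
$$\mathrm{TV}_m(\pi,\pi_0)=\eta\sum_{k\le m}a_k+O(\eta^2),\qquad\omega_0(d)=w_d+\eta(g_{d-1}a_{d-1}-g_da_d)+O(\eta^2),\tag{7}$$
where terms with an index outside $1,\dots,K$ are zero.

Choose $a_k=1/g_k$. To first order, only documents $1$ and $K+1$ change exposure, so $\Delta=\eta+O(\eta^2)$ and $\mathrm{TV}_m/\Delta\to R_m$.

A policy that gives document 1 exposure $w_1$ must always place it first. Repeating this argument down the list shows that only $\pi$ has the exposure of $\pi$. ∎

### A.3 Proof of Theorem 5.1

*(i)* By Theorem 4.1, it suffices to show that the exposure $\omega$ of $\pi^*$ has $\Delta\le Z\epsilon$.

By Lemma A.2, the attainable exposures form the convex hull of the permutations of $(w_1,\dots,w_K,0,\dots,0)$. Every edge of this permutohedron is parallel to a transfer of exposure between two documents. Hence the cone of feasible directions at $\omega$ is generated by the transfers that are feasible there.

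Write $\omega_0-\omega$ as a nonnegative combination of such transfers, view it as a flow, and decompose the flow into paths and cycles. The paths have total weight $\Delta$. Each leads from a document $d$ with $\omega(d)>\omega_0(d)$ to a document $i$ with $\omega(i)<\omega_0(i)$. The direct transfer from $d$ to $i$ is a sum of feasible directions, so it is feasible.

A small transfer from $d$ to $i$ reduces $\Delta$. By the choice of $\pi^*$, it must strictly reduce Eq. 1. This requires either $r(d)>0$ and $\omega(d)\le\epsilon_+\omega_0(d)$, or $r(i)<0$ and $\omega(i)\ge\epsilon_-\omega_0(i)$. So every path has an endpoint at which $|\omega-\omega_0|\le\epsilon\,\omega_0$. The paths with a given endpoint $d$ have total weight $|\omega(d)-\omega_0(d)|$. Therefore, $\Delta\le\sum_d\epsilon\,\omega_0(d)=Z\epsilon$.

*(ii)* Use the policies of Appendix A.2 with $a_k=W_k/g_k$ and $\eta=\epsilon-\epsilon^{3/2}$. By Eq. 7, $\omega_0(d)=(1-\eta)w_d+O(\eta^2)$ for $d\le K$. So for small $\epsilon$, the exposure of $y^\circ$ is at most $\epsilon_+\omega_0$ for every document.

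Choose positive rewards such that $r(d)/\omega_0(d)$ strictly decreases in $d$. Then $y^\circ$ uniquely maximizes the unclipped objective. Eq. 1 never exceeds the unclipped objective and equals it at $y^\circ$, so $\pi^*$ always displays $y^\circ$. For $u(y)=\mathbb 1[y\ne y^\circ]$, the loss is $\eta\sum_kW_k/g_k+O(\eta^2)$.

Finally, $W_k\ge kZ/K$. If $g_1\ge\dots\ge g_{K-1}$, Chebyshev's sum inequality gives $\sum_{k<K}k/g_k\ge\frac K2\sum_{k<K}1/g_k$. Together with $W_K=Z$, this gives $\sum_kW_k/g_k\ge R_KZ/2$. ∎

### A.4 Proof of Theorem 6.1

For $z\in\mathbb R_{\ge0}^D$, let $\mathcal P(z)$ contain each document $d$ independently with probability $1-e^{-z(d)}$. The union of independent copies of $\mathcal P(z)$ and $\mathcal P(z')$ is distributed as $\mathcal P(z+z')$.

**Lemma A.5.** *Let $S_k$ be the first $k$ documents of a PL ranking, $0\le k\le|D|$. For every monotone submodular $f$, we have $\mathbb E f(S_k)\ge\mathbb E f(\mathcal P(p_k))$.*

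*Proof.* We use induction on $k$, over all document sets and functions. The case $k=0$ is trivial. For all $d$ and $i$, including $d=i$, define
$$J(d,i)=\Pr(y_k=i,\ d\notin S_{k-1})=x_i\,\mathbb E\Big[\frac{\mathbb 1[d,i\notin S_{k-1}]}{x(D\setminus S_{k-1})}\Big].$$
Then $\sum_iJ(d,i)=1-p_{k-1}(d)$, and $\mu_1(d)J(d,i)$ is symmetric. Hence
$$\sum_d\mu_1(d)J(d,i)=\mu_1(i)(1-p_{k-1}(i)).\tag{8}$$
(This is a balance equation of the move-to-front chain, whose stationary distribution is PL [11].)

Given $y_1=d$, the set $S_k\setminus\{d\}$ is a PL sample of size $k-1$ from $D\setminus\{d\}$. It is distributed as the first $k-1$ documents other than $d$ in an unconditioned ranking. So it contains $i\ne d$ with probability $z_d(i)$, where $z_d=p_k-J(d,\cdot)$. The induction hypothesis, applied to $f(\{d\}\cup\cdot)$, gives
$$\mathbb E f(S_k)\ge\sum_d\mu_1(d)\,\mathbb E f(\{d\}\cup\mathcal P(z_d)).\tag{9}$$

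Let $B=\mathcal P(p_{k-1})$ and $\gamma(i)=\mathbb E[f(B\cup\{i\})-f(B)]$. The vector $z_d-p_{k-1}$ is nonnegative and sums to $p_{k-1}(d)$. So $\mathcal P(z_d)$ is the union of $B$ and an independent set, which is empty with probability $e^{-p_{k-1}(d)}\ge1-p_{k-1}(d)$. Monotonicity and submodularity give, respectively,
$$\mathbb E f(\{d\}\cup\mathcal P(z_d))-\mathbb E f(\mathcal P(z_d))\ge(1-p_{k-1}(d))\,\gamma(d),$$
$$\mathbb E f(\mathcal P(p_k))-\mathbb E f(\mathcal P(z_d))\le\sum_iJ(d,i)\,\gamma(i).$$
By Eq. 8, the two right-hand sides have the same average over $d\sim\mu_1$. Thus the right-hand side of Eq. 9 is at least $\mathbb E f(\mathcal P(p_k))$. ∎

*The guarantee.* We finish with the Poisson clock argument of [6]. Let $\phi(t)=\mathbb E f_k(\mathcal P(tp_k^0))$, and let $S_k^0$ be an independent top-$k$ set from $\pi_0$. Writing $\mathcal P=\mathcal P(tp_k^0)$,
$$\phi'(t)=\sum_dp_k^0(d)\,\mathbb E[f_k(\mathcal P\cup\{d\})-f_k(\mathcal P)]\ge\mathbb E f_k(\mathcal P\cup S_k^0)-\phi(t)\ge\mathbb E f_k(S_k^0)-\phi(t).$$
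Since $\phi(0)\ge0$, it follows that $\phi(\epsilon_-)\ge(1-e^{-\epsilon_-})\,\mathbb E f_k(S_k^0)$. Lemma A.5 and $p_k\ge\epsilon_-p_k^0$ give $\mathbb E f_k(S_k)\ge\phi(\epsilon_-)$. Summing over $k$ proves the bound.

*Optimality.* Take $L$ useful and $L$ useless documents, with $L$ a large multiple of $K$. At each position, prescribe probability $\epsilon_-/L$ for each useful document and $(1-\epsilon_-)/L$ for each useless one. Let $\pi$ be any policy with these probabilities.

Split the useful documents into $K$ equal topics uniformly at random. Let $u$ be the fraction of topics displayed, and let $\pi_0$ display one uniformly chosen document per topic, in random order. Then $U(\pi_0)=1$ and $p_k\ge\epsilon_-p_k^0$ for all $k$.

As $L\to\infty$, a list with $j$ useful documents has average utility $1-(1-1/K)^j+o(1)$ over the split. This expression is concave in $j$, and $j$ has mean $\epsilon_-K$ under $\pi$. So some split has $U(\pi)\le1-(1-1/K)^{\epsilon_-K}+o(1)$. Letting $K\to\infty$ gives $1-e^{-\epsilon_-}$. ∎

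## References

[1] K. S. Alexander. 1989. A counterexample to a correlation inequality in finite sampling. *Annals of Statistics* 17(1), 436–439.

[2] N. Anari, A. Haqi, and E. Ma. 2026. On rounding on the hypersimplex. arXiv:2606.00996.

[3] A. Asadpour, R. Niazadeh, A. Saberi, and A. Shameli. 2022. Sequential submodular maximization and applications to ranking an assortment of products. In *EC*.

[4] A. Ben-Hamou, Y. Peres, and J. Salez. 2016. Weighted sampling without replacement. arXiv:1603.06556.

[5] Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, and F. Bach. 2020. Learning with differentiable perturbed optimizers. In *NeurIPS*.

[6] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. 2007. Maximizing a submodular set function subject to a matroid constraint. In *IPCO*.

[7] T. Cesari and R. Colomboni. 2026. Sharp normalized covariance bounds and constant-stretch correlated sampling on the hypersimplex. arXiv:2607.13990.

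[8] A. Goldberg, G. Fanti, and N. B. Shah. 2026. Smooth partial lotteries for stable randomized selection. arXiv:2605.20069.

[9] S. Gupta, H. Oosterhuis, and M. de Rijke. 2023. Safe deployment for counterfactual learning to rank with exposure-based risk minimization. In *SIGIR*.

[10] S. Gupta, H. Oosterhuis, and M. de Rijke. 2024. Practical and robust safety guarantees for advanced counterfactual learning to rank. In *CIKM*. arXiv:2407.19943.

[11] W. J. Hendricks. 1972. The stationary distribution of an interesting Markov chain. *Journal of Applied Probability* 9(1), 231–233.

[12] T. Joachims, A. Swaminathan, and T. Schnabel. 2017. Unbiased learning-to-rank with biased feedback. In *WSDM*.

[13] J. Kelner and P. Maymounkov. 2011. Electric routing and concurrent flow cutting. *Theoretical Computer Science* 412(32).

[14] H. Kiyohara, M. Uehara, Y. Narita, N. Shimizu, Y. Yamamoto, and Y. Saito. 2023. Off-policy evaluation of ranking policies under diverse user behavior. In *KDD*.

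[15] J. Naor, N. Raju, A. Shetty, A. Srinivasan, R. Valieva, and D. Wajc. 2025. Dimension-free correlated sampling for the hypersimplex. arXiv:2511.13573.

[16] H. Oosterhuis. 2023. Doubly robust estimation for correcting position bias in click feedback for unbiased learning to rank. *ACM Transactions on Information Systems* 41(3).

[17] F. V. Qiu and S. Singla. 2022. Submodular dominance and applications. arXiv:2207.04957.

[18] J. Schulman, F. Wolski, P. Dhariwal, A. Radford, and O. Klimov. 2017. Proximal policy optimization algorithms. arXiv:1707.06347.

[19] A. Swaminathan and T. Joachims. 2015. Batch learning from logged bandit feedback through counterfactual risk minimization. *Journal of Machine Learning Research* 16.

[20] G. Taturyan, C. Laclau, and S. Clémençon. 2026. Hidden disparities in ranking: Category-aware fairness via distributional stability. arXiv:2610.40182.

[21] H. Wu and M. Wang. 2018. Variance regularized counterfactual risk minimization via variational divergence minimization. In *ICML*.
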